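\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Fb}{\mathcal{F}^{\beta}}
\newcommand{\Gb}{\mathcal{G}^{\beta}}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\beta}

\begin{document}

\title[Trap-free end-point costs]{Trap-free end-point costs for the
gradient flow of bracket-generating control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\dot x=F(x)u$ be a control system with smooth Lipschitz vector
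fields. We study the gradient flow of the energy of the control plus
$\beta$ times an end-point cost, and we ask for which costs the flow
brings the end-point close to the target when $\beta$ is large. We
characterize these costs by a pointwise second-order condition. For
every bracket-generating system, an arbitrarily $C^1$-small
perturbation of the squared Euclidean distance satisfies it. A
$C^2$-small perturbation does not suffice if, near the target, the
fields are independent and span, with their first brackets, a proper
sub-bundle. Finally, for every bracket-generating system we construct a
cost, singular only at the target, for which the end-point converges
exactly to the target with a finite weight. The convergence results hold
for generic initial controls in a bounded set and for almost every
starting point. They hold for every starting point when the fields, and
the cost away from the target, are real-analytic.

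\medskip\noindent\textbf{Keywords.}
Gradient flow, end-point cost, motion planning, singular controls,
sub-Laplacian.
\end{abstract}

\maketitle

\section{Introduction}

The setting of this paper is the control system
\begin{equation}\label{eq:sys}
\dot x_u(s)=F(x_u(s))u(s),\qquad x_u(0)=x_0,
\end{equation}
where the columns $F^1,\dots,F^k$ of $F$ are smooth Lipschitz vector
fields on $\R^n$, and $u\in\U:=L^2([0,1],\R^k)$. Given a weight $\be>0$
and a function $a\geq0$ that vanishes exactly on a target set $D$,
Scagliotti \cite{S} studied the functional
\begin{equation}\label{eq:fun}
\Fb(u):=\frac12\|u\|_{L^2}^2+\be\,a(x_u(1))
\end{equation}
and the flow of its gradient $\Gb$,
\begin{equation}\label{eq:flow}
\partial_tU_t=-\Gb[U_t],\qquad U_0=u_0 .
\end{equation}
He proved that, for real-analytic data and $u_0\in H^1$, the flow
converges to a critical point. He also proved that, on bounded sets,
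$\Fb$ $\Gamma$-converges as $\be\to+\infty$ to the energy restricted to
the controls that steer $x_0$ to $D$.

The first result concerns critical points and the second one concerns
minimizers, so they do not tell whether the end-point $x_{U_t}(1)$ ever
comes near $D$. Moreover, the $\Gamma$-limit depends only on the zero set
of $a$, while the flow depends on $a$ itself. This suggests the following
question. \emph{For which end-point costs does the flow approach the
target, and does every bracket-generating system admit such a cost?}

We call a point $p\notin D$ a \emph{trap} of $a$ if
\begin{equation}\label{eq:trap}
\begin{gathered}
F^1a(p)=\dots=F^ka(p)=0,\\
\big(F^iF^ja(p)\big)_{i,j}\ \text{ is symmetric and positive
semi-definite.}
\end{gathered}
\end{equation}
We show that, for proper costs, traps are the only obstruction. If $a$
has none, then for large $\be$ the flow ends as close to $D$ as we wish.
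This holds for almost every $x_0$ in a bounded set (for every $x_0$, if
$F$ is analytic and $a$ is analytic off $D$), and for all $u_0$ in a
bounded set, apart from a meager and Gaussian-null exception that
depends on $x_0$ and $\be$. If $a$ has a trap, the flow fails on an open
set of pairs $(x_0,u_0)$, for every $\be$.

The squared distance from a point $x_1$ has no traps in step two, but in
higher step it can have traps that survive all $C^2$-small
perturbations. Our main result is that, \emph{for every
bracket-generating system, an arbitrarily $C^1$-small perturbation of the
cost removes all the traps.} The target, and hence the $\Gamma$-limit, is
unchanged. We also construct a cost comparable to the sub-Riemannian
distance from $x_1$ for which, with the same genericity, a finite weight
gives $x_{U_t}(1)\to x_1$.

The convergence theorems that we know for flows of this kind restrict
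the system. The landscape analysis of \cite{RVR} excludes singular
critical controls by hypothesis. The basic result on the continuation
method of Sussmann and Chitour \cite{Su,Ci} requires the strong
bracket-generating condition. Gassiat and Suciu \cite{GS} consider the
flow of $|x_u(1)-x_1|^2$ alone, started from white noise. They prove
convergence for elliptic and for step-two nilpotent systems, and for
general bracket-generating systems provided that the flow stays bounded.
The main difficulty comes from singular controls, whose end-points can
fill the whole space \cite{LRT}. Here we assume nothing on the step or on
the singular controls. On the other hand, we use the energy term and we
change the cost, so we do not settle the problem of \cite{GS}.

The paper is organized as follows.\\
In Section~\ref{sec:frame} we show that a generic solution either
approaches the target or converges to a critical point with non-negative
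Hessian. We combine the tools of \cite{S} with the classical argument for
the avoidance of saddles (see, e.g., \cite{LSJR}).\\
In Section~\ref{sec:traps} we characterize the successful costs
(Theorem~\ref{thm:char}). We use variations concentrated on a short
interval, as in the proof of the Goh and Legendre conditions \cite{AS}.
The failure of \eqref{eq:trap} is the condition found by Soravia
\cite{So} for second-order attainability of a sub-level set. Lyapunov
functions involving Lie brackets were introduced by Motta and Rampazzo
\cite{MR}.\\
In Section~\ref{sec:fail} we show that the squared distance can fail in
a robust way. The mechanism is the rigidity of abnormal curves
\cite{BH}.\\
In Section~\ref{sec:constr} we prove the approximation result
(Theorem~\ref{thm:dense}). The cost is a decreasing function of a
strictly subharmonic function for the sub-Laplacian. This is in the
spirit of the navigation functions and harmonic potentials used for fully
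actuated systems \cite{KR,CBW}. The proof borrows the use of value
functions from the theory of semiconcave control-Lyapunov functions
\cite{Rif}, and the patching from Richberg \cite{Ri}.\\
In Section~\ref{sec:exact} we obtain exact steering with a finite weight
(Theorem~\ref{thm:exact}).

\subsection{General notations}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of
$L^2$, and $\|\cdot\|_\infty$ for the uniform norm. We set
$H^m:=H^m([0,1],\R^k)$, with $H^0=\U$. Vector fields act on functions as
derivations, and
\[
\nabla_Ff:=(F^1f,\dots,F^kf),\qquad \Delta_Ff:=\sum_{i=1}^kF^iF^if .
\]
For a function $\psi$ of one variable we have
\begin{equation}\label{eq:chain}
\Delta_F\,\psi(f)=\psi''(f)|\nabla_Ff|^2+\psi'(f)\Delta_Ff .
\end{equation}
The system is \emph{bracket-generating} if the fields and their iterated
Lie brackets span $\R^n$ at every point. In this case $d$ denotes the
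sub-Riemannian distance.

\section{Framework and preliminary results}\label{sec:frame}

Unless otherwise stated, $F$ is $C^\infty$ and globally Lipschitz,
$D\subset\R^n$ is compact and non-empty, and $\Omega:=\R^n\setminus D$.

\begin{defn}
A \emph{cost} is a continuous function $a:\R^n\to[0,+\infty)$ that
vanishes exactly on $D$, tends to $+\infty$ at infinity, and is
$C^\infty$ on $\Omega$. We say that \emph{the data are analytic} if $F$
is real-analytic on $\R^n$ and $a$ is real-analytic on $\Omega$.
\end{defn}

\subsection{The gradient and its flow}
The following facts can be found in \cite[Sections~2--5 and
Lemma~7.1]{S} and \cite[Chapter~8]{ABB}; the dependence on $x_0$ is
treated like the dependence on $u$. The map $(x_0,u)\mapsto x_u(1)$ is
smooth, Lipschitz on bounded sets, and sequentially continuous for the
weak topology.

Let $\Oo:=\U$ if $a\in C^\infty(\R^n)$, and
$\Oo:=\{u:x_u(1)\in\Omega\}$ otherwise. On $\Oo$ the functional $\Fb$ is
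smooth, and its Hessian is the identity plus a compact self-adjoint
operator. Its gradient is $\Gb[u]=u+\be h_u$, where
$h_u^j=\lambda_uF^j(x_u)$ and the row vector $\lambda_u$ solves
\[
\dot\lambda_u=-\lambda_u\sum_iu^i\frac{\partial F^i}{\partial x}(x_u),
\qquad\lambda_u(1)=\nabla a(x_u(1)).
\]
The value $\lambda_u(0)$ is the gradient of $x_0\mapsto a(x_u(1))$.
Moreover,
\begin{equation}\label{eq:hdot}
\dot h_u^j=\sum_i\lambda_u[F^i,F^j](x_u)\,u^i .
\end{equation}
We record two consequences of \eqref{eq:hdot}.
\begin{itemize}
\item[(P1)] We have $\langle\dot h_u(s),u(s)\rangle=0$ a.e. Hence, if
$h_u=-cu$ with $c>0$, then $|h_u(s)|=c\|u\|$ for every $s$. In
particular, critical points of $\Fb$ have constant modulus.
\item[(P2)] If $(u_m)$ is bounded, the end-points stay in a compact
subset of $\Omega$, and $\Gb[u_m]\to0$, then a subsequence converges
strongly to a critical point. Indeed, $(h_{u_m})$ is bounded in $H^1$.
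\end{itemize}

For $u_0\in\Oo$, let $U:[0,T)\to\Oo$ be the maximal solution of
\eqref{eq:flow}. The identity
\begin{equation}\label{eq:energy}
\Fb(U_t)+\int_0^t\|\Gb[U_\theta]\|^2\,d\theta=\Fb(u_0)
\end{equation}
shows that $U$ is bounded. If $T<+\infty$, it also shows that $U_t$ has a
strong limit as $t\to T$, which must lie outside $\Oo$. Thus $T$ is
finite only if $a$ is not smooth on $\R^n$ and the flow arrives at a
control that steers $x_0$ to $D$.

\subsection{Long-time behavior of generic solutions}
A critical point is \emph{stable} if its Hessian is positive
semi-definite, and \emph{unstable} otherwise. We say that $x_0$ is
\emph{$\be$-tame} if every critical point $\bar u$ of $\Fb$ with
end-point in $\Omega$ either is isolated, or has a neighborhood in which
\begin{equation}\label{eq:LS}
|\Fb(u)-\Fb(\bar u)|\leq C\|\Gb[u]\|^\gamma
\end{equation}
for some $C>0$ and $\gamma\in(1,2]$.

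\begin{lemma}\label{lem:tame}
For every cost and every $\be>0$, almost every $x_0\in\R^n$ is
$\be$-tame. If the data are analytic, then every $x_0$ is $\be$-tame.
\end{lemma}

\begin{proof}
The Hamiltonian $\frac12|\pi F(x)|^2$ has a complete flow, since it is
conserved and $F$ is Lipschitz. For $x\in\Omega$, follow this flow
backwards for unit time from $(x,-\be\nabla a(x))$, and call $\Theta(x)$
the resulting point of $\R^n$. The map $\Theta:\Omega\to\R^n$ is smooth.
If $u$ is critical, then $(x_u,-\be\lambda_u)$ is a Hamiltonian
trajectory. Therefore a critical point with end-point in $\Omega$ is
determined by that end-point, which belongs to $\Theta^{-1}(x_0)$. By
Sard's theorem this set is discrete for almost every $x_0$, and then the
critical points in question are isolated.

If the data are analytic, so is the end-point map (apply
\cite[Proposition~5.1]{S} to the functions $e^{x^j}$). Hence $\Fb$ is
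analytic near $\bar u$, with Fredholm Hessian. As in
\cite[Theorem~5.4]{S}, the inequality \eqref{eq:LS} follows from
\cite[Corollary~3.11]{Ch}, which is a local statement.
\end{proof}

\begin{defn}
A subset of $\U$ is \emph{negligible} if it is contained in a Borel set
$N$ such that $N\cap H^m$ is meager in $H^m$ for every $m\geq0$, and $N$
is null for every Gaussian measure on $\U$ with full support.
\end{defn}

\begin{lemma}\label{lem:saddle}
For every cost, every $x_0$ and every $\be>0$, the set of $u_0$ such that
$U_t$ converges, as $t\to+\infty$, to an unstable critical point in $\Oo$
is negligible.
\end{lemma}

\begin{proof}
Let $A$ be the Hessian at an unstable critical point $\bar u$, and let
$\Pi\neq0$ be the projection onto its negative eigenspaces. There is
$\mu>0$ such that $A\leq-\mu$ on the range of $\Pi$, while $A\geq0$ on
its kernel. Choose a closed ball $B\subset\Oo$ centered at $\bar u$ on
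which the Hessian is within $\mu/4$ of $A$. Set
$q(w):=\|\Pi w\|^2-\|w-\Pi w\|^2$. If $W_t$ is the difference of two
solutions lying in $B$, then, as long as $q(W_t)>0$,
\[
\frac12\frac{d}{dt}q(W_t)\geq\mu\|\Pi W_t\|^2-\frac\mu4\|W_t\|^2
\geq\frac\mu2\,q(W_t).
\]
Let $S$ be the closed set of the data whose solution stays in $B$
forever. Since $B$ is bounded, $q(u-u')\leq0$ for all $u,u'\in S$.

For $j\in\mathbb N$, the set $\{u_0:T>j,\ U_j\in S\}$ is a countable
union of closed sets. Let $N$ be one of them, let $u\in N$, and let $L$
be the differential at $u$ of the time-$j$ map. As $L$ is invertible, the
set $\{v:q(Lv)>0\}$ is open and non-empty. For $v$ in this set we have
$u+\tau v\notin N$ for all small $\tau\neq0$. Taking $v$ smooth, we see
that $N\cap H^m$ is nowhere dense in $H^m$.

Given a Gaussian measure with full support, choose a sequence $(v_i)$ in
its Cameron--Martin space that is dense in $\U$. Then $N$ is the union
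over $i$ and $l$ of the $G_\delta$ sets
\[
\{u\in N:\ u+\tau v_i\notin N\text{ for }0<|\tau|\leq1/l\}.
\]
Such a set meets every line parallel to $v_i$ in a countable set. It is
null, because the conditional measures on these lines are non-degenerate
Gaussians \cite{Bo}.

Finally, the interiors of countably many balls $B$ cover all the unstable
critical points. A solution converging to one of these points stays in
one of these balls after an integer time.
\end{proof}

\begin{proposition}\label{prop:alt}
Let $a$ be a cost, and let $x_0$ be $\be$-tame. For every $u_0\in\Oo$
outside a negligible set, either $a(x_{U_t}(1))\to0$ as $t\to T$, or
$T=+\infty$ and $U_t$ converges strongly to a stable critical point with
end-point in $\Omega$.
\end{proposition}

\begin{proof}
Suppose that the first alternative fails. Then $T=+\infty$, and
$a(x_{U_{t_j}}(1))$ is bounded away from zero along some $t_j\to+\infty$.
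By \eqref{eq:energy}, the oscillation of $U$ on $[t_j,t_j+1]$ and the
minimum of $\|\Gb[U_t]\|$ on this interval tend to zero. By (P2), the
solution has a limit point $\bar u$ that is critical and has its
end-point in $\Omega$.

If \eqref{eq:LS} holds at $\bar u$, then $U_t\to\bar u$ by the
\L ojasiewicz argument \cite[Proposition~6.1 and Corollary~6.2]{S}. If
$\bar u$ is isolated, then for every small $r>0$ property (P2) gives
$\|\Gb\|\geq c_r>0$ on $\{r\leq\|u-\bar u\|\leq2r\}$. Each crossing of
this shell lowers $\Fb$ by at least $rc_r$. Hence there are finitely many
crossings, and again $U_t\to\bar u$. We conclude by
Lemma~\ref{lem:saddle}.
\end{proof}

\section{Traps and the limiting end-point}\label{sec:traps}

By Proposition~\ref{prop:alt}, we have to locate the end-points of the
stable critical points. In this section we do so by varying the control
only near the final instant.

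\begin{lemma}\label{lem:limit}
Let $F_m\to F$ and $a_m\to a$ in $C^2$ on a neighborhood of a point $p$.
Assume that, for every $b>0$ and all large $m$, the functional
$\frac12\|u\|^2+b\,a_m(x_u(1))$ of the system $F_m$, with some starting
point, has a stable critical point $u_m$, and that $u_m\to0$ and
$x_{u_m}(1)\to p$. Then \eqref{eq:trap} holds at $p$.
\end{lemma}

\begin{proof}
The trajectories $x_{u_m}$ converge uniformly to the constant $p$. Fix
$v\in\U$. The first and second variations of $x_{u_m}$ in the direction
$v$ solve linear equations whose coefficients involve only $u_m$, $v$ and
the derivatives of $F_m$ up to order two
\cite[Propositions~2.5 and~2.13]{S}. By Gr\"onwall's inequality they
converge to the variations for the system $F$, the starting point $p$ and
the zero control. For these limiting data, the function
$\phi(\tau):=a(x_{\tau v}(1))$ therefore satisfies $\phi'(0)=0$ and
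$\|v\|^2+b\phi''(0)\geq0$. As $b$ is arbitrary, $\phi''(0)\geq0$.

Set $w(s):=\int_0^sv$. Applying twice the fundamental theorem of calculus
along $x_{\tau v}$, we get
\begin{equation}\label{eq:taylor}
\phi'(0)=\sum_iF^ia(p)\,w^i(1),\qquad
\phi''(0)=2\sum_{i,j}F^iF^ja(p)\int_0^1w^i\dot w^j\,ds .
\end{equation}
Thus $\nabla_Fa(p)=0$. Letting $w$ run along a circle in the
$(i,j)$-plane, with either orientation, we obtain
$F^iF^ja(p)=F^jF^ia(p)$. Constant $v$ give the semi-definiteness.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $a$ be a cost, and let $K\subset\Omega$ be a compact set that
contains no traps. There is $c>0$ such that, for every $x_0$ and every
$\be>0$, each stable critical point of $\Fb$ with $x_u(1)\in K$ satisfies
$1+\|u\|\geq c\be$.
\end{proposition}

\begin{proof}
Otherwise there are weights $\be_m$ and stable critical points $u_m$ such
that $(1+\|u_m\|)/\be_m\to0$ and $x_{u_m}(1)\to p\in K$. Fix $b>0$, and
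set $\tau_m:=b/\be_m\to0$. Consider the controls $u$ that coincide with
$u_m$ on $[0,1-\tau_m]$, and parametrize them by
\[
\tilde u(\sigma):=\tau_m\,u(1-\tau_m+\tau_m\sigma),\qquad\sigma\in[0,1].
\]
If $x_{\tilde u}$ starts at $x_{u_m}(1-\tau_m)$, then
\[
\mathcal F^{\be_m}(u)=\text{const}+\frac1{\tau_m}
\Big(\frac12\|\tilde u\|^2+b\,a(x_{\tilde u}(1))\Big).
\]
Hence $\tilde u_m$ is a stable critical point for the weight $b$. By (P1)
we have $\|\tilde u_m\|=b\|u_m\|/\be_m\to0$. By Lemma~\ref{lem:limit},
$p$ is a trap, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:char}
Let $F$ be smooth and Lipschitz, and let $a$ be a cost.
\begin{enumerate}
\item[(i)] Assume that $a$ has no traps. For every $R,\e>0$ there is
$\be_0$ with the following property. If $\be\geq\be_0$, and if $x_0$ is
$\be$-tame with $|x_0|\leq R$, then
\begin{equation}\label{eq:success}
\lim_{t\to T}a(x_{U_t}(1))<\e
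\end{equation}
for every $u_0\in\Oo$ with $\|u_0\|\leq R$, outside a negligible set that
depends on $x_0$ and $\be$.
\item[(ii)] Assume that $p$ is a trap. For every $\be>0$ and every
$(x_0,u_0)$ in a suitable neighborhood of $(p,0)$ in $\R^n\times\U$, we
have $T=+\infty$ and $a(x_{U_t}(1))\geq a(p)/2$ for all $t\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) There is $C=C(R)$ such that $\Fb(u_0)\leq C\be$ whenever $\be\geq1$
and $|x_0|,\|u_0\|\leq R$. Apply Proposition~\ref{prop:stable} to
$K:=\{\e\leq a\leq C\}$, and choose $\be_0\geq1$ so that
$1+\sqrt{2C\be}<c\be$ for $\be\geq\be_0$. Then no stable critical point
with $\Fb\leq C\be$ has $a(x_u(1))\geq\e$. The claim follows from
Proposition~\ref{prop:alt}.

(ii) Let first $x_0=p$. By \eqref{eq:taylor} the zero control is
critical, and its Hessian is bounded from below by the identity. So there
is $r>0$ such that $\Fb(u)\geq\Fb(0)+\frac14\|u\|^2$ and
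$a(x_u(1))\geq\frac34a(p)$ for $\|u\|\leq r$. On this ball $a(x_u(1))$ is
continuous in $x_0$, uniformly in $u$. For $(x_0,u_0)$ close to $(p,0)$
we thus have $\Fb(u_0)<\inf_{\|u\|=r}\Fb$, and $a(x_u(1))\geq a(p)/2$ on
the ball. The solution cannot leave the ball.
\end{proof}

\begin{remark}
If the fields $F^i$ and $[F^i,F^j]$ span $\R^n$ everywhere, every trap is
a critical point of $a$. In this case (i) applies to
$a=\frac12|x-x_1|^2$.
\end{remark}

\begin{remark}
The negligible set cannot be dropped. Let $D=\{x_1\}$, and let $F(x_1)$
have rank $k<n$. Every cost has a point $p\in\Omega$ with
$\nabla_Fa(p)=0$. Otherwise $-\nabla_Fa$, multiplied by a function
positive on $\Omega$ and flat enough at $x_1$, would be a smooth
stabilizing feedback, contrary to Brockett's theorem \cite{Br}. For
$x_0=p$ the zero control is stationary for every $\be$.
\end{remark}

The result passes to the finite-dimensional projections proposed at the
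end of \cite{S}.

\begin{corollary}\label{cor:gal}
Assume that the data are analytic and that $a\in C^\infty(\R^n)$ is a
cost without traps. Let $\U_1\subset\U_2\subset\cdots$ be
finite-dimensional subspaces whose union is dense in $\U$. Fix $R$, $\e$
and $\be\geq\be_0$ as in the proof of Theorem~\ref{thm:char}. For all
large $N$, the gradient flow of $\Fb|_{\U_N}$ satisfies
\eqref{eq:success} for every $|x_0|\leq R$ and Lebesgue-almost every
$u_0\in\U_N$ with $\|u_0\|\leq R$.
\end{corollary}

\begin{proof}
The proof of Proposition~\ref{prop:alt} applies in $\U_N$, with the
classical \L ojasiewicz inequality. If the statement fails, then for
infinitely many $N$ there are starting points of norm at most $R$ and
stable critical points $u_N$ of $\Fb|_{\U_N}$, with $\Fb(u_N)\leq C\be$
and $a(x_{u_N}(1))\geq\e$. Each $u_N$ is the projection of
$-\be h_{u_N}$ onto $\U_N$, and $(h_{u_N})$ is bounded in $H^1$. Along a
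subsequence the starting points and the $u_N$ converge strongly. The
limit is a stable critical point on $\U$ with the same bounds, against
the choice of $\be_0$.
\end{proof}

\section{Failure of the squared distance}\label{sec:fail}

In this section we show that in higher step the usual cost cannot in
general be kept. The first result applies, for instance, to the Engel
system $F^1=\partial_1+x^2\partial_3+x^3\partial_4$, $F^2=\partial_2$.

\begin{proposition}\label{prop:C2}
Let $D=\{x_1\}$. Assume that $F^1,\dots,F^k$ are independent at $x_1$,
and that the span of the fields $F^i$ and $[F^i,F^j]$ has constant
dimension less than $n$ near $x_1$. Let $a_0\in C^\infty(\R^n)$ be a cost
with positive definite Hessian at $x_1$. Then there are closed balls
$B\subset\Omega$, arbitrarily near $x_1$, such that every cost
sufficiently close to $a_0$ in $C^2(B)$ has a trap in $B$.
\end{proposition}

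\begin{proof}
Near $x_1$, choose a smooth unit vector field $\xi$ orthogonal to all the
$F^i$ and $[F^i,F^j]$. By the implicit function theorem, for small
$\tau>0$ the map $\nabla a_0-\tau\xi$ has a non-degenerate zero
$p_\tau\neq x_1$, and $p_\tau\to x_1$ as $\tau\to0$. At $x_1$ the matrix
$F^iF^ja_0=\nabla^2a_0(F^i,F^j)$ is positive definite. For small $\tau$,
its symmetric part is therefore positive definite on a small closed ball
$B\subset\Omega$ around $p_\tau$. If $a$ is close to $a_0$ in $C^2(B)$,
the same holds for $a$, and $\nabla a-\tau\xi$ still has a zero in $B$.
At this zero $F^ia=[F^i,F^j]a=0$, so it is a trap.
\end{proof}

In Theorem~\ref{thm:char}(ii) the set of failing data may shrink as
$\be$ grows. In the next example it does not. The system is analytic,
Lipschitz, and bracket-generating of step three.

\begin{proposition}\label{prop:martinet}
On $\R^3$, let $F^1=\partial_1+(1-\cos x^2)\partial_3$ and
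$F^2=\partial_2$. Let $x_0=0$, $x_1=(1,0,-1)$ and $a=\frac12|x-x_1|^2$.
There is $r>0$ such that, if $\|u_0-(1,0)\|_{H^1}\leq r$, then
$|x_{U_t}(1)-x_1|\geq1$ for every $t\geq0$ and every $\be\geq10$.
\end{proposition}

\begin{proof}
The solution is a $C^1$ curve in $H^1$ by \cite[Theorem~4.6]{S}. Set
$\nu:=1/\be$ and $(v,w):=U_{\nu t}$, and define
\[
y(s):=\int_0^sw,\qquad \ell:=1+\int_0^1(1-\cos y)v,\qquad
I(t):=\int_0^t\|w\|^2 .
\]
With $Pv:=\int_0^1v$, the flow reads
\[
\partial_tv=-\nu v-Pv+1-\ell(1-\cos y),\qquad
\partial_tw=-\nu w-y(1)-\ell\int_s^1v\sin y .
\]
The third component of $x_{U_{\nu t}}(1)-x_1$ is $\ell$, so it suffices to
show that $v$ stays positive. Consider a time interval $[0,t]$ on which
\begin{equation}\label{eq:boot}
\tfrac12\leq v\leq2,\qquad\|w\|_\infty\leq\tfrac12,\qquad I\leq1 .
\end{equation}
There we have $|y|\leq\|w\|\leq\frac12$, $1\leq\ell\leq2$ and
$0\leq\ell(1-\cos y)\leq\|w\|^2$. Below, $C$ denotes absolute constants.

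The semigroup generated by $-\nu-P$ is
$S_t=e^{-\nu t}(\mathrm{Id}-P)+e^{-(1+\nu)t}P$. As an operator on
$L^\infty$ it satisfies $\|S_t\|\leq2$ and
$\int_0^\infty\|\partial_tS_t\|\,dt\leq3$. With $\bar v:=1/(1+\nu)$,
Duhamel's formula gives
\begin{equation}\label{eq:v}
\|v-\bar v\|_\infty\leq2\|v_0-\bar v\|_\infty+2I,\qquad
\int_0^t\|\partial_tv\|_\infty\leq3\|v_0-\bar v\|_\infty+4I .
\end{equation}
Moreover $\|\partial_tw\|\leq6\|w\|$, whence
$|\partial_t\ell|\leq12\|w\|^2+\|\partial_tv\|_\infty$. Therefore
$\theta:=\|\partial_t\log(\ell v)\|_\infty$ satisfies
$\int_0^t\theta\leq C$.

Now set
\[
E:=\frac12\int_0^1\frac{(\partial_sw)^2}{\ell v}\,ds+\frac12w(1)^2 .
\]
We have $\partial_t\partial_sw=-\nu\,\partial_sw+\ell v\sin y$ and
$\partial_tw(1)=-\nu w(1)-y(1)$. An integration by parts yields
\[
\frac{dE}{dt}\leq-\int_0^1w^2\cos y\,ds+w(1)\big(\sin y(1)-y(1)\big)
+\theta E\leq-\frac12\|w\|^2+\theta E .
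\]
By Gr\"onwall's inequality, $E+\frac12I\leq CE(0)\leq Cr^2$. Hence
$\|w\|_\infty\leq Cr$. Since $|\bar v-1|\leq\frac1{10}$, \eqref{eq:v}
gives $\|v-1\|_\infty\leq\frac3{10}+Cr$. For small $r$ the inequalities
\eqref{eq:boot} are thus strict, and by continuity they hold for all
times.
\end{proof}

\section{Construction of trap-free costs}\label{sec:constr}

In this section we remove the traps of a given cost $a_0$. The idea is to
replace $a_0(x)$ by a smoothed minimum of the values of $a_0$ reached
from $x$ by short maneuvers. No growth condition on $F$ is needed here.

We use the compact shells
\[
A_j:=\{2^j\leq a_0\leq2^{j+1}\},\qquad
A_j':=A_{j-1}\cup A_j\cup A_{j+1},\qquad j\in\mathbb Z .
\]
We also use the following observation. Given a locally finite family of
compact subsets of an open set, there is a positive smooth function whose
$C^1$-norm on each of them is below a prescribed positive number. It is
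enough to sum a partition of unity with small coefficients.

\begin{lemma}\label{lem:ahead}
Let $F$ be smooth and bracket-generating, let $a_0$ be a cost without
local minima in $\Omega$, and let $\e:\Omega\to(0,+\infty)$ be
continuous. There is a continuous function $b:\Omega\to\R$ such that, for
every $p\in\Omega$, some $f\in C^\infty(\Omega)$ satisfies
\[
f\geq b,\qquad f(p)=b(p),\qquad\nabla_Ff(p)\neq0,
\]
and
\begin{equation}\label{eq:close}
|f-a_0|+|\nabla f-\nabla a_0|<\e\quad\text{on }\Omega .
\end{equation}
\end{lemma}

\begin{proof}
For a smooth function $\rho>0$ on $\Omega$, let $\Phi_u$ be the time-one
map of $\dot x=\rho(x)F(x)u$. We take $\rho$ so small in $C^1(A_j')$, for
each $j$, that the following holds whenever $\|u\|\leq1$. The
trajectories starting in $A_j$ remain in the interior of $A_j'$, and on
$A_j$ we have
\[
|D\Phi_u|\leq2,\qquad
|a_0\circ\Phi_u-a_0|+|\nabla(a_0\circ\Phi_u)-\nabla a_0|<\e/2 .
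\]
The fields $\rho F^i$ are bracket-generating on $\Omega$. By the
Chow--Rashevskii theorem, $\{\Phi_u(x):\|u\|\leq1\}$ is a neighborhood of
$x$. Hence
\[
m(x):=a_0(x)-\inf_{\|u\|\leq1}a_0(\Phi_u(x))
\]
is positive. It is continuous, since the functions $a_0\circ\Phi_u$ are
locally equi-Lipschitz. Choose a smooth function $\tau>0$ on $\Omega$
such that, on each $A_j'$,
\[
\tau<\min_{A_j}m,\qquad\tau+2|\nabla\tau|<\tfrac12\min_{A_j}\e .
\]
We define
\[
f_u:=\big(a_0+\|u\|^2\tau\big)\circ\Phi_u,\qquad
b:=\inf_{\|u\|\leq1}f_u .
\]
Each $f_u$ satisfies \eqref{eq:close}, so $b$ is continuous. The choice
of $\tau$ also gives $b<a_0=f_0$.

Fix $p\in\Omega$. The map $u\mapsto f_u(p)$ is sequentially weakly lower
semi-continuous. It therefore has a minimizer $u$ on the unit ball, and
$u\neq0$. Its gradient at $u$ is $h+2\tau(\Phi_u(p))u$, where $h$ is the
function $h_u$ of Section~\ref{sec:frame} for the fields $\rho F^i$, the
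starting point $p$ and the end-point function $a_0+\|u\|^2\tau$. By
minimality this gradient equals $-\mu u$ with $\mu\geq0$. Thus $h=-cu$
with $c>0$, and (P1) gives $|h(0)|=c\|u\|>0$. Since
$h(0)=\rho(p)\nabla_Ff_u(p)$, we can take $f=f_u$.
\end{proof}

\begin{proposition}\label{prop:subh}
Under the assumptions of Lemma~\ref{lem:ahead}, there are a smooth
function $G:\Omega\to(0,+\infty)$ with $\Delta_FG>0$ and a decreasing
diffeomorphism $\chi$ of $(0,+\infty)$ such that $a:=\chi^{-1}\circ G$
satisfies $|a-a_0|+|\nabla a-\nabla a_0|<\e$ on $\Omega$.
\end{proposition}

\begin{proof}
We may assume that $\e\leq a_0/4$, and it is enough to get the estimate
with $3\e$.

\emph{Local pieces.} For $p\in A_j$, take $f$ from
Lemma~\ref{lem:ahead}. Let $B\subset A_j'$ be the open ball of center $p$
and radius $r$, and set $g:=f+|x-p|^2-r^2/4$. For small $r$, on
$\overline B$ the function $g$ satisfies \eqref{eq:close} and
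$\nabla_Fg\neq0$. The open set $\{x\in B:g<b\}$ contains $p$, and it lies
in the concentric ball $\frac12B$. We cover each $A_j$ with finitely many
such sets, and we obtain a family $(B_l,g_l)$ that is locally finite in
$\Omega$. Set
\[
g_*(x):=\min\{g_l(x):x\in B_l\}.
\]
Since $g_*<b$, the minimum is attained only by indices with
$x\in\frac12B_l$. Fix $\theta_l\in C_c^\infty(B_l,[0,1])$ equal to $1$ on
$\frac12B_l$.

\emph{Definition of $G$.} Let $N_j$ be the number of balls that meet
$A_j$. On $A_j$ all the $g_l$ take values in
$[\frac34\,2^j,\frac54\,2^{j+1}]$, which is interior to
$I_j:=[2^{j-1},2^{j+2}]$. Let $\kappa_j\in(0,\frac12]$ be small numbers,
to be fixed below. Choose a smooth $\eta>0$ on $(0,+\infty)$ such that
$\eta(t)\leq t$, and $\eta,|\eta'|\leq\kappa_j$ on $I_j$. Define
\[
\chi(t):=\exp\Big(-\int_1^t\frac{d\sigma}{\eta(\sigma)}\Big),\qquad
G:=\sum_l\theta_l\,\chi(g_l).
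\]
Then $\chi$ is a decreasing diffeomorphism of $(0,+\infty)$, with
$\chi'=-\chi/\eta$ and $\chi''=(1+\eta')\chi/\eta^2>0$. In particular,
$\chi$ and $|\chi'|$ are decreasing. From now on we work on $A_j$. The
positive constants $c_j,C_j$ depend on the $g_l$ and $\theta_l$, but not
on $\eta$.

\emph{Subharmonicity.} We expand $\Delta_FG$ by \eqref{eq:chain} and the
Leibniz rule. The terms $\theta_l\chi''(g_l)|\nabla_Fg_l|^2$ are
non-negative, and we keep only one with $g_l=g_*$. This gives
\[
\Delta_FG\geq c_j\chi''(g_*)-C_j\big(|\chi'(g_*)|+\chi(g_*)\big)
\geq\frac{\chi(g_*)}{\eta(g_*)^2}\Big(\frac{c_j}2-2C_j\kappa_j\Big),
\]
which is positive for small $\kappa_j$.

\emph{Estimate of $a$.} We have $\chi(g_*)\leq G\leq N_j\chi(g_*)$. For
small $\kappa_j$ it follows that
\begin{equation}\label{eq:C0}
g_*-\kappa_j\log N_j\leq a\leq g_*,\qquad a\in I_j .
\end{equation}
Set $w_l:=\chi(g_l)/G\in(0,1]$, so that $\sum_l\theta_lw_l=1$.
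Differentiating $\chi(a)=G$, we find
\[
\nabla a=\sum_l\theta_lw_l\frac{\eta(a)}{\eta(g_l)}\nabla g_l
-\eta(a)\sum_lw_l\nabla\theta_l .
\]
Furthermore,
\[
\Big|\log\frac{\eta(a)}{\eta(g_l)}\Big|
\leq\kappa_j\int_a^{g_l}\frac{d\sigma}{\eta(\sigma)}
=\kappa_j\log\frac1{w_l}.
\]
So $w_l\eta(a)/\eta(g_l)$ lies between $w_l^{1+\kappa_j}$ and
$w_l^{1-\kappa_j}$, and both numbers are within $\kappa_j$ of $w_l$.
Consequently
\begin{equation}\label{eq:C1}
\Big|\nabla a-\sum_l\theta_lw_l\nabla g_l\Big|\leq C_j\kappa_j .
\end{equation}
The sum in \eqref{eq:C1} is a convex combination of vectors within $\e$
of $\nabla a_0$, and $|g_*-a_0|<\e$. For small $\kappa_j$, the estimate
follows from \eqref{eq:C0} and \eqref{eq:C1}.
\end{proof}

To obtain analytic costs we use Whitney's approximation theorem
\cite[Lemma~6]{W}. Let $(K_j)$ be an exhaustion of $\Omega$ by compact
sets, with $K_1=K_2=\emptyset$, and let $\e_j>0$. For every
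$f\in C^\infty(\Omega)$ there is a real-analytic $\tilde f$ on $\Omega$
such that $|\partial^\alpha(\tilde f-f)|<\e_j$ on $\Omega\setminus K_j$
for $|\alpha|\leq j$. Since \eqref{eq:trap} is a closed condition on the
second-order jet, sufficiently accurate approximations of a function
without traps have no traps.

\begin{theorem}\label{thm:dense}
Let $F$ be smooth and bracket-generating, and let $a_0\in C^1(\R^n)$ be a
cost without local minima in $\Omega$. For every $\e>0$ there is a cost
$a\in C^\infty(\R^n)$, with the same zero set, that is real-analytic on
$\Omega$, has no traps, and satisfies
\[
\sup_{\R^n}\big(|a-a_0|+|\nabla a-\nabla a_0|\big)\leq\e .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:subh} with the function
$\min\{\e/3,a_0/2\}$, and extend $a_1:=\chi^{-1}\circ G$ by zero on $D$.
This is a cost. Where $\nabla_Fa_1=0$, \eqref{eq:chain} gives
$\Delta_Fa_1<0$, so $a_1$ has no traps. Since $\nabla a_0=0$ on $D$, we
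have $\nabla a_1(x)\to0$ as $x\to D$.

We now smooth $a_1$ at $D$. Fix $\delta>0$, and choose smooth
non-decreasing functions $\psi_j$ on $[0,+\infty)$ that vanish near $0$,
as follows. We require $\psi_0'\leq1$, with equality on
$[\delta,+\infty)$. For $j\geq1$ we require $\psi_j'>0$ on
$[2^{-j}\delta,\delta]$ and $\psi_j'=0$ on $[2\delta,+\infty)$. After
multiplication by a small constant, the $C^j$-norms of $\psi_j$ and of
$\psi_j\circ a_1$ are at most $2^{-j}$ for $j\geq1$. Then
$\psi:=\sum_{j\geq0}\psi_j$ satisfies $0<\psi'\leq2$ on $(0,+\infty)$ and
$\psi'=1$ on $[2\delta,+\infty)$, and $a_2:=\psi\circ a_1$ is smooth on
$\R^n$. Condition \eqref{eq:trap} is invariant under composition with
$\psi$, so $a_2$ has no traps. Moreover, on $\Omega$,
\[
|a_2-a_1|+|\nabla a_2-\nabla a_1|
\leq2\delta+\sup_{0<a_1\leq2\delta}|\nabla a_1|,
\]
which is less than $\e/3$ for small $\delta$.

Finally, let $a$ be a Whitney approximation of $a_2$ on $\Omega$. We take
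it without traps, within $\e/3$ of $a_2$ in $C^1$, with
$|a-a_2|\leq a_2/2$, and such that every derivative of $a-a_2$ is
$O(\operatorname{dist}(x,D)^2)$ near $D$. Its extension by zero is a
smooth cost.
\end{proof}

\begin{remark}
For a Lipschitz bracket-generating system and $a_0=\frac12|x-x_1|^2$,
Theorem~\ref{thm:char}(i) applies to the cost just constructed. If $F$ is
analytic, then the data are analytic, and every starting point is
allowed. By Proposition~\ref{prop:C2}, Theorem~\ref{thm:dense} is false
with $C^2$ in place of $C^1$, even if closeness is required only on
compact subsets of $\Omega$.
\end{remark}

\section{Exact steering with a finite weight}\label{sec:exact}

In this section $F$ is smooth, Lipschitz and bracket-generating, and
$D=\{x_1\}$. A cost that is smooth at $x_1$ never gives exact steering
from $x_0\neq x_1$. Indeed, $x_{U_t}(1)\to x_1$ would imply
$h_{U_t}\to0$, and then $U_t\to0$ by \eqref{eq:flow}. We therefore look
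for a cost that behaves like $d(\cdot,x_1)$.

We recall the nilpotent approximation, which exists at every point
\cite{Be,J}. There are smooth coordinates centered at $x_1$ and positive
integers $w_1,\dots,w_n$ with the following properties. Let
$\delta_r(x):=(r^{w_1}x^1,\dots,r^{w_n}x^n)$. As $r\to0$, the fields
$F_r^i:=r(\delta_{1/r})_*F^i$ converge in $C^\infty_{\rm loc}(\R^n)$ to
bracket-generating fields $\hat F^i$, which satisfy
$\hat F^i(f\circ\delta_r)=r(\hat F^if)\circ\delta_r$. Near $x_1$, the
distance $d(\cdot,x_1)$ is comparable to the homogeneous gauge
\[
N(x):=\Big(\sum_i(x^i)^{2w/w_i}\Big)^{1/(2w)},\qquad w:=w_1\cdots w_n .
\]

\begin{lemma}\label{lem:homog}
There are a cost $a$, real-analytic on $\Omega$ and without traps, and a
positive smooth function $\hat a$ on $\R^n\setminus\{0\}$, without traps
for the fields $\hat F^i$, such that $\hat a\circ\delta_r=r\hat a$ and
\begin{equation}\label{eq:blow}
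a_r:=r^{-1}a\circ\delta_r\to\hat a\quad\text{in }
C^2_{\rm loc}(\R^n\setminus\{0\})\text{ as }r\to0 .
\end{equation}
In particular, $a$ is comparable to $d(\cdot,x_1)$ on bounded sets.
\end{lemma}

\begin{proof}
Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and
$\psi'>0$ on $(0,+\infty)$. Apply Proposition~\ref{prop:subh} to $\hat F$
and to the cost $N$, with $\e=\frac12$, and call $G_0,\chi$ the resulting
functions. Let $\zeta\geq0$ be smooth, zero near the origin, and equal to
$1$ on $\{N\geq\frac12\}$. The function
$\phi:=\zeta\,\psi(G_0-\chi(3))$ is smooth, non-negative and compactly
supported. By \eqref{eq:chain}, $\Delta_{\hat F}\phi\geq0$ on
$\{N\geq1\}$, and both $\phi$ and $\Delta_{\hat F}\phi$ are positive on
$\{1\leq N\leq2\}$. For $M>0$ set
\[
\hat G(x):=\int_0^{+\infty}r^{M-1}\phi(\delta_rx)\,dr,\qquad x\neq0 .
\]
This function is smooth and positive, and
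$\hat G\circ\delta_r=r^{-M}\hat G$. Where $N=1$ we have
\[
\Delta_{\hat F}\hat G(x)
=\int_0^{+\infty}r^{M+1}(\Delta_{\hat F}\phi)(\delta_rx)\,dr
\geq c\int_1^2r^{M+1}dr-C\int_0^1r^{M+1}dr ,
\]
with $c,C>0$ independent of $M$. We fix $M$ so large that the right-hand
side is positive. By homogeneity $\Delta_{\hat F}\hat G>0$ off the
origin, so $\hat a:=\hat G^{-1/M}$ has no traps for $\hat F$.

Since $(\Delta_F\hat G)\circ\delta_r=r^{-M-2}\Delta_{F_r}\hat G$ and
$F_r\to\hat F$, there is $r_0>0$ such that $\{\hat a\leq r_0\}$ lies in
the chart and $\Delta_F\hat G>0$ on $\{0<\hat a\leq r_0\}$. Apply
Proposition~\ref{prop:subh} to $F$ and to the squared Euclidean distance
from $x_1$, with $\e=1$. We get $G_1>0$ on $\Omega$, with
$\Delta_FG_1>0$ and $G_1\to0$ at infinity. Let $\zeta_1\geq0$ be smooth,
zero on $\{\hat a\leq r_0/4\}$, and equal to $1$ outside
$\{\hat a<r_0/2\}$. Set
\[
G:=\zeta_1G_1+\Lambda\,\psi(\hat G-r_0^{-M}),
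\]
where the second term is extended by zero outside $\{\hat a<r_0\}$. This
term is subharmonic on $\Omega$, and strictly so on $\{0<\hat a<r_0\}$.
Hence $\Delta_FG>0$ on $\Omega$ for a large constant $\Lambda$.

Near $x_1$ we have $G=\chi_1(\hat a)$ for a suitable decreasing
diffeomorphism $\chi_1$ of $(0,+\infty)$. Then $\chi_1^{-1}\circ G$ is a
cost without traps, and it equals $\hat a$ near $x_1$. We take for $a$ a
Whitney approximation of it that is still a cost without traps, and that
satisfies $|\partial^\alpha(a-\hat a)|\leq\hat a^2$ near $x_1$ for
$|\alpha|\leq2$. This gives \eqref{eq:blow}.
\end{proof}

For this cost, Proposition~\ref{prop:stable} holds uniformly up to the
target.

\begin{proposition}\label{prop:unif}
Let $a$ be given by Lemma~\ref{lem:homog}. For every $R>0$ there is $c>0$
such that, for every $x_0$ and every $\be>0$, each stable critical point
of $\Fb$ with $0<a(x_u(1))\leq R$ satisfies $\|u\|+a(x_u(1))\geq c\be$.
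\end{proposition}

\begin{proof}
Otherwise there are weights $\be_m$ and stable critical points $u_m$,
with end-points $z_m$, such that $(\|u_m\|+a(z_m))/\be_m\to0$. By
Proposition~\ref{prop:stable}, no subsequence of $a(z_m)$ is bounded away
from zero. So $z_m\to x_1$, and $r_m:=\hat a(z_m)$ is comparable to
$a(z_m)$. We may assume that $\delta_{1/r_m}z_m\to p$, with
$\hat a(p)=1$.

Fix $b>0$, and set $\tau_m:=br_m/\be_m\to0$. We parametrize the controls
that coincide with $u_m$ on $[0,1-\tau_m]$ by
\[
\tilde u(\sigma):=\frac{\tau_m}{r_m}\,u(1-\tau_m+\tau_m\sigma).
\]
By (P1), $\|\tilde u_m\|=b\|u_m\|/\be_m\to0$. In the chart, the curve
$\tilde x(\sigma):=\delta_{1/r_m}x_u(1-\tau_m+\tau_m\sigma)$ solves
$\dot{\tilde x}=F_{r_m}(\tilde x)\tilde u$. Solving backwards from
$\sigma=1$, we see that for $u=u_m$ it stays close to $p$. In particular,
the final arc of $x_{u_m}$ does lie in the chart. For $\tilde u$ near
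$\tilde u_m$ we have
\[
\mathcal F^{\be_m}(u)=\text{const}+\frac{r_m^2}{\tau_m}
\Big(\frac12\|\tilde u\|^2+b\,a_{r_m}(\tilde x(1))\Big).
\]
We can thus apply Lemma~\ref{lem:limit} to $F_{r_m}\to\hat F$ and
$a_{r_m}\to\hat a$. It shows that $p$ is a trap of $\hat a$ for $\hat F$,
against Lemma~\ref{lem:homog}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $F$ be smooth, Lipschitz and bracket-generating, and let
$D=\{x_1\}$. There is a cost $a$, real-analytic on $\Omega$ and
comparable to $d(\cdot,x_1)$ on bounded sets, such that for every $R>0$
there is $K\geq1$ with the following property. Let $0<m\leq R$ and
$\be\geq Km$, and let $x_0$ be $\be$-tame. For every $u_0\in\Oo$ with
$\|u_0\|+a(x_{u_0}(1))\leq m$, outside a negligible set, we have
\[
\lim_{t\to T}x_{U_t}(1)=x_1,\qquad\sup_{t<T}\|U_t\|\leq2\sqrt{\be m}.
\]
In particular, $U_t$ has weak limit points as $t\to T$, and each of them
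steers $x_0$ exactly to $x_1$.
\end{theorem}

\begin{proof}
Take $a$ from Lemma~\ref{lem:homog}. Let $c$ be the constant of
Proposition~\ref{prop:unif} for $2R$, and let $K>\max\{1,16/c^2\}$. We
have $\Fb(u_0)\leq2\be m$. On the set $\{\Fb\leq2\be m\}$ we have
$a(x_u(1))\leq2m\leq2R$ and $\|u\|\leq2\sqrt{\be m}$, whence
\[
\|u\|+a(x_u(1))\leq\frac{4\be}{\sqrt K}<c\be .
\]
So this set contains no stable critical point with end-point in $\Omega$,
and the first alternative of Proposition~\ref{prop:alt} holds. The last
claim follows from the weak continuity of the end-point map.
\end{proof}

\begin{remark}
Let $x_0\neq x_1$ range in a bounded set, and take $m=2a(x_0)$ and
$\be=Km$. If $x_0$ is $\be$-tame, which is always the case for analytic
$F$, a generic $u_0$ close to zero produces horizontal curves from $x_0$
to $x_1$ of length at most $4\sqrt K\,a(x_0)\leq C\,d(x_0,x_1)$. The
constant $C$ does not depend on $x_0$.
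\end{remark}

\section*{Conclusions}

Costs with the same zero set have the same $\Gamma$-limit, but their
gradient flows can behave very differently, and the pointwise condition
\eqref{eq:trap} separates the two behaviors. For every smooth Lipschitz
bracket-generating system, a $C^1$-small change of the squared distance
makes the flow approach the target from generic data when the weight is
large. A cost that is singular at the target gives exact steering with a
finite weight.

These results concern the end-point, and we do not claim that the curves
found by the flow minimize the length. Two questions remain open. We do
not know whether a trap-free cost can always be taken real-analytic at
the target as well. Nor do we know whether the absence of traps is enough
when the energy term, which keeps the solutions bounded, is removed.

\end{document}
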